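# When does the likelihood choose the right extremal dependence class?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several models for bivariate extremes have both asymptotically dependent and asymptotically independent members, so that the class can be read from a fitted parameter. We ask whether this reading is correct at high thresholds when the data do not come from the model. For the model of Wadsworth, Tawn, Davison and Elton it need not be: every Hüsler–Reiss copula is declared asymptotically independent with probability tending to one. Bounding the angular parameter by a constant produces the opposite error for some Gaussian copulas. Over a broad class of copulas, a bound that varies with the threshold $u$ gives consistent classification if and only if it tends to infinity and is $o\{\log^2(1-u)\}$. We also find the exact asymptotics of the unrestricted estimator for Gaussian data. These results hold for known margins and for ranks. At the population level, the Huser–Wadsworth model also misclassifies every Hüsler–Reiss copula.

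**Keywords:** asymptotic independence, censored likelihood, Hüsler–Reiss copula, misspecification, random scale construction.

## 1 Introduction

Extrapolation into the joint tail of two variables depends heavily on whether their largest values occur together. If $(U_1,U_2)$ follows their copula, then they are *asymptotically dependent* when
$$\chi=\lim_{u\to1}\mathsf P(U_1>u\mid U_2>u)$$
is positive, and *asymptotically independent* when $\chi=0$. Wadsworth et al. (2017) proposed to settle this within a single likelihood fit. The model they implement is the copula of
$$(A,B)=S\,\frac{(V,1-V)}{\max(V,1-V)},\qquad \mathsf P(S>t)=(1+\lambda t)_+^{-1/\lambda},\quad V\sim\mathrm{Beta}(\alpha,\alpha),\tag{1.1}$$
with $S$ and $V$ independent, $\lambda\le1$ and $\alpha>0$. They show that it is asymptotically dependent exactly when $\lambda>0$, and that its coefficient of tail dependence is $\eta=1/(1-\lambda)$ when $\lambda\le0$. In their application the class is inferred from the sign of the estimate $\hat\lambda$ and from its profile likelihood interval.

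A two-parameter model will be misspecified for almost any dataset. One might nevertheless hope that a feature as coarse as the dependence class is recovered once the threshold $u$ is high and exceedances are plentiful. We examine whether this is so. Writing $L=-\log(1-u)$, we obtain three answers.

1. For every Hüsler–Reiss copula, and for a nonparametric class of asymptotically dependent copulas containing them, $\hat\lambda$ is negative and bounded away from zero. The likelihood ratio statistic against the true class grows at least linearly in the number of exceedances.
2. For the Gaussian copula with correlation $\rho\in(0,1)$ the sign is right, but $\hat\lambda\sim-\{4\rho^2(1-\rho^2)L\}^{-1/2}$. The fitted $\eta$ therefore tends to one for every such $\rho$.
3. Under a restriction $\alpha\le\bar\alpha$, the sign of $\hat\lambda$ is consistent over a broad class of copulas if and only if $\bar\alpha\to\infty$ and $\bar\alpha/L^2\to0$.

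Section 2 reviews related work, and Section 3 gives our assumptions and some examples. The main results are in Section 4. Section 5 treats the model of Huser and Wadsworth (2019) and discusses limitations. Proofs are in the appendices.

## 2 Existing methodology for identifying the dependence class

Ledford and Tawn (1996) based the choice of class on $\eta$, and Draisma et al. (2004) developed asymptotic theory for this approach. Lalancette et al. (2021) obtained rank-based M-estimators that are valid in both classes when a limiting joint tail function is correctly specified. These results allow the threshold to increase, but do not concern the likelihood of a model such as (1.1).

Further models spanning the two classes were proposed by Huser et al. (2017) and Huser and Wadsworth (2019), and Engelke et al. (2019) determined $\chi$ and $\eta$ for general random scale constructions. That theory gives the class of each member of a family, whereas our question is which member the likelihood selects. At a fixed threshold, standard arguments lead to a Kullback–Leibler projection (White, 1982), but do not locate it. The evidence on its location has been numerical. Wadsworth et al. (2017) simulate from logistic, inverted logistic and Gaussian copulas, and point out a trade-off between $\lambda$ and $\alpha$. Gong and Huser (2022) report almost perfect identification of the class by a related model under misspecification. We know of no earlier result on the class selected by such a fit as the threshold increases.

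Our arguments borrow three ideas. Hüsler and Reiss (1989) showed that asymptotically independent laws can have an asymptotically dependent limit if their parameters change with the level, and a similar effect lies behind our negative results. Our assumptions under asymptotic independence use the normalizations of Heffernan and Tawn (2004). The inequalities in Lemma 2 rest on the sign-change argument of Karlin and Novikoff (1963).

## 3 Assumptions on the data

### 3.1 Conditions

Let $E_j=-\log(1-U_j)$, and define
$$X=\max(E_1,E_2),\quad Y=\min(E_1,E_2),\quad Z=X-Y,\quad \zeta=|\operatorname{logit}U_1-\operatorname{logit}U_2|.$$
Then $Z\le\zeta$, and $\log(1/Y)\le\zeta+1$ when $X\ge1$. We write $\mathsf P_L$ and $\mathsf E_L$ for probability and expectation given $X>L$. All limits and bounds below refer to $\mathsf P_L$ as $L\to\infty$.

**Condition 1.** $\mathsf E_L(\zeta)$ is bounded.

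**Condition 2.** $Y/L\to m\in(0,1)$ in probability, and $|\log(L/Y)|$ and $|\log\{L/(1+Z)\}|$ have bounded third moments.

**Condition 3.** For some $\beta\in[0,1)$, $\mathsf E_L\{Y/L^\beta+|\log(Y/L^\beta)|\}$ is bounded, and $\liminf\mathsf P_L(Y>1)>0$.

Under Condition 1, Markov's inequality gives $\mathsf P(Y>L-K)\ge e^{-L}/2$ for some $K$, so $\chi>0$ if the limit exists. Conditions 2 and 3 each imply $\chi=0$. For sharper statements we strengthen the first two conditions.

**Condition 4.** $\mathsf E_L(e^{\delta_0\zeta})$ is bounded for some $\delta_0>0$, and $(X-L,Z)$ converges in distribution to $(E_0,Z_0)$, where $E_0$ is standard exponential and independent of $Z_0$. The variable $Z_0$ has a positive density $f$ on $(0,\infty)$, and $\log f(z)$ is a strictly concave function of $z^2$.

**Condition 5.** Condition 2 holds, and for some $\beta\in(0,1)$ the variable $\xi=(Y-mL)/L^\beta$ converges in distribution to a non-degenerate $\xi_0$. Moreover $\mathsf E_L(e^{t|\xi|})$ is bounded for every $t>0$.

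### 3.2 Examples

The following claims are verified in Appendix B.

**Example 1.** The Hüsler–Reiss copula with parameter $\gamma\in(0,\infty)$ is $\exp\{-l(-\log u_1,-\log u_2)\}$, where
$$l(t_1,t_2)=t_1\Phi\{\gamma/2+\gamma^{-1}\log(t_1/t_2)\}+t_2\Phi\{\gamma/2+\gamma^{-1}\log(t_2/t_1)\}.$$
Here $\chi=2-2\Phi(\gamma/2)$ ranges over $(0,1)$. Condition 4 holds, and $Z_0$ is a $N(\gamma^2/2,\gamma^2)$ variable conditioned to be positive.

**Example 2.** The Gaussian copula with $\rho\in(0,1)$ satisfies Condition 5 with $m=\rho^2$, $\beta=1/2$ and $\xi_0\sim N\{0,2\rho^2(1-\rho^2)\}$.

**Example 3.** For $\beta\in[0,1)$, the inverted logistic copula has
$$\mathsf P(E_1>x,E_2>y)=\exp\big[-\{x^{1/(1-\beta)}+y^{1/(1-\beta)}\}^{1-\beta}\big].$$
It satisfies Condition 3. The case $\beta=0$ is independence.

## 4 Inference

### 4.1 Likelihood

We observe $n$ independent pairs with continuous margins. They are put on the uniform scale using either the true margins or the ranks divided by $n+1$; Propositions 1–3 cover both choices. We use the censored likelihood of Wadsworth et al. (2017). A pair with at least one component above $u$ contributes the copula density of (1.1), and any other pair contributes the copula evaluated at $(u,u)$. The only requirement on the threshold $u=1-e^{-L}$ is that
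$$L\to\infty,\qquad k:=ne^{-L}\to\infty,\qquad n\to\infty.$$

Let $\ell_n(\lambda,\alpha)$ be the log-likelihood divided by $k$. By the event $(\hat\lambda,\hat\alpha)\in\mathcal A$ we mean that the supremum of $\ell_n$ over $\mathcal A$ strictly exceeds its supremum over the rest of the parameter space. Every maximizer then lies in $\mathcal A$.

### 4.2 The unrestricted estimator

**Case 1** (asymptotic dependence).

**Proposition 1.** *Under Condition 4 there is an $\epsilon>0$ such that*
$$\mathsf P\Big(\sup_{\lambda,\alpha}\ell_n\ \ge\ \epsilon+\sup_{\lambda\ge-\epsilon,\ \alpha}\ell_n\Big)\to1.$$

Thus, with probability tending to one, the fitted model has $\chi=0$ and $\eta<1/(1+\epsilon)$, although the data have $\chi>0$ and $\eta=1$. The likelihood ratio statistic for the hypothesis $\lambda\ge0$ is at least $2\epsilon k$, so a profile likelihood interval of any fixed level excludes asymptotic dependence. By Example 1, this can happen for any value of $\chi$ in $(0,1)$.

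**Case 2** (asymptotic independence).

**Proposition 2.** *Under Condition 5, let $t_*$ be the unique maximizer over $t>0$ of*
$$\log t-\tfrac12\log\mathsf E\exp\{-2t(\xi_0-\mathsf E\xi_0)\}.\tag{4.1}$$
*Then $L^\beta\hat\lambda\to-t_*$ and $L^{\beta-1}\log\hat\alpha\to2mt_*$ in probability.*

In this case $-1/\hat\lambda$ measures the conditional spread of the smaller variable, and the fitted $\eta$ tends to one. For the Gaussian copula $t_*=\{4\rho^2(1-\rho^2)\}^{-1/2}$, whilst the true $\eta$ is $(1+\rho)/2$.

### 4.3 Restricting the angular parameter

The fits responsible for Proposition 1 have very large $\alpha$, which suggests bounding this parameter. The next result says exactly which bounds succeed.

**Proposition 3.** *Restrict the parameter space to $\alpha\le\bar\alpha_n$, where $\bar\alpha_n\in[1,\infty]$ is non-random. The following are equivalent:*

*(i) $\mathsf P(\hat\lambda>0)\to1$ for every copula satisfying Condition 1, and $\mathsf P(\hat\lambda<0)\to1$ for every copula satisfying Condition 2 or 3;*

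*(ii) $\bar\alpha_n\to\infty$ and $\bar\alpha_n/L^2\to0$.*

*Along any subsequence on which $\bar\alpha_n$ is bounded, $\mathsf P(\hat\lambda>0)\to1$ for all Gaussian copulas with $\rho$ sufficiently close to one. Along any subsequence on which $\bar\alpha_n/L^2$ is bounded away from zero, $\mathsf P(\hat\lambda<0)\to1$ for all Hüsler–Reiss copulas with $\gamma$ sufficiently large.*

**Remark 1.** A simple choice satisfying (ii) is $\alpha\le-\log(1-u)$. In the application of Wadsworth et al. (2017), $u=0.95$ and the three estimates of $\alpha$ are $0.58$, $2.21$ and $0.68$. This restriction would leave those point estimates unchanged.

### 4.4 Behaviour near the class boundary

The mechanism is clearest in the coordinates
$$\omega=\frac{\lambda}{1-e^{-\lambda L}},\qquad\nu=\omega-\lambda,\qquad\sigma=\frac{(2/\alpha)^{1/2}}{\omega},\tag{4.2}$$
with $\omega=\nu=1/L$ at $\lambda=0$. If $\lambda\to0$ and $L\to\infty$ with $\sigma$ fixed, then under the model $Z$ becomes half-normal with scale $\sigma$, whichever sign $\lambda$ has. Under Condition 4, a half-normal law with a certain scale $\sigma_*$ fits better than the limit from any fixed $\lambda>0$. Near this point we prove that
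$$\ell_n(\lambda,\alpha)=\Lambda_n(\sigma)+J_1\nu-J_2\omega^2+o(\nu+\omega^2),\qquad J_1,J_2>0,\tag{4.3}$$
where $\Lambda_n$ depends on the parameters only through $\sigma$.

For fixed $\lambda$, $(\nu,\omega)\to(\lambda_-,\lambda_+)$ as $L\to\infty$, where $\lambda_\pm=\max(\pm\lambda,0)$. Moving into $\lambda<0$ therefore improves the fit at first order, whilst moving into $\lambda>0$ worsens it at second order. Keeping $\sigma$ bounded when $\lambda\le0$ requires $\alpha$ to be at least of order $L^2$, which explains the rate in Proposition 3.

## 5 Extensions and discussion

The difficulty is not peculiar to (1.1). The model of Huser and Wadsworth (2019) is the copula of $\{\delta R+(1-\delta)W_j\}_{j=1,2}$, with $\delta\in[0,1]$. Here $R$ is standard exponential and independent of $(W_1,W_2)$, which has standard exponential margins and, in the usual version, a Gaussian copula with correlation $\rho\in(-1,1)$. The model is asymptotically dependent exactly when $\delta>1/2$. Let $\mathcal K_L(\delta,\rho)$ be the expected log-likelihood ratio of the truth to this model, for one observation censored as in Section 4.1.

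**Proposition 4.** *If the true copula is Hüsler–Reiss with parameter $\gamma$, then*
$$e^L\mathcal K_L\{0,1-\gamma^2/(4L)\}\to0,\qquad\liminf_{L\to\infty}\ e^L\inf_{\delta\ge1/2,\ \rho}\mathcal K_L(\delta,\rho)>0.$$
*Hence at all sufficiently high thresholds, every Kullback–Leibler projection is asymptotically independent.*

This concerns the population criterion only; we have not proved the corresponding statement for the estimator.

Our results have two further limitations. First, they are asymptotic in $L$, which grows slowly, and they do not locate the threshold beyond which the wrong class is preferred. They are thus compatible with good performance at moderate thresholds, but show that raising the threshold cannot be relied upon to remove the effect of misspecification. Second, Conditions 1–3 are not exhaustive. In particular they exclude asymptotically dependent copulas whose spectral measure has mass at the endpoints, such as the Student $t$ copula.

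## A Auxiliary results and proofs

We write $c$ and $C$ for positive constants that may change between appearances. The dependence of parameter sequences on $n$ is usually suppressed.

### A.1 The model density

Put $\phi(a)=(e^{\lambda a}-1)/\lambda$, $\psi=\log\phi$ and $\kappa=-\psi''/\psi'$, taking limits at $\lambda=0$. The functions $\psi'(a)=\lambda/(1-e^{-\lambda a})$ and $\kappa=\psi'-\lambda$ are positive and decreasing, and
$$(\log\kappa)'=-\psi',\qquad\lambda_+\le\psi'(a)\le\lambda_++1/a,\qquad\lambda_-\le\kappa(a)\le\lambda_-+1/a.\tag{A.1}$$
In (4.2), $\omega=\psi'(L)$ and $\nu=\kappa(L)$.

The variable $D=|\operatorname{logit}V|$ has density $g_\alpha(v)=\mu_\alpha\cosh^{-2\alpha}(v/2)$, $v>0$. The constant $\mu_\alpha=\Gamma(\alpha+1/2)/\{\pi^{1/2}\Gamma(\alpha)\}$ increases from $0$ to $\infty$, is at most $\alpha^{1/2}$, and equals $(\alpha/\pi)^{1/2}\{1-1/(8\alpha)+O(\alpha^{-2})\}$ for large $\alpha$. We have
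$$\mathsf P(D>v)\le e^{-\mu_\alpha v},\qquad\mu_\alpha e^{-\alpha\min(v,v^2/4)}\le g_\alpha(v)\le\mu_\alpha\min(1,e^{1-\mu_\alpha v})\le1/v.\tag{A.2}$$
Indeed $g_\alpha$ is log-concave, so its hazard increases from $\mu_\alpha$. It is also decreasing, so $g_\alpha(v)\le\mu_\alpha\mathsf P(D>v-1/\mu_\alpha)$. The lower bound follows from $\log\cosh t\le\min(t,t^2/2)$.

Let $\tilde X$ and $\tilde Y$ be the larger and smaller of $\phi^{-1}(A)$ and $\phi^{-1}(B)$. Then $\tilde X$ is standard exponential and independent of $D=\psi(\tilde X)-\psi(\tilde Y)$. The pair therefore has density $e^{-a}G(a,b)$ on $0<b\le a$, where
$$G(a,b)=g_\alpha(v)\psi'(b),\qquad v=\psi(a)-\psi(b).$$
The density and survivor function of $\tilde Y$ are $e^{-a}q(a)$ and, after integration by parts, $e^{-a}p(a)$, where
$$q(a)=\int_0^\infty e^{-t}G(a+t,a)\,dt,\qquad p(a)=\int_0^\infty e^{-t}G(a+t,a)\frac{\psi'(a+t)}{\psi'(a)}\,dt.\tag{A.3}$$
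The transformation to exponential margins is thus $H(a)=a+\log[2/\{1+p(a)\}]$, and $H'=(1+q)/(1+p)$.

For $0<y\le x$ put $a=H^{-1}(x)$, $b=H^{-1}(y)$, $z=x-y$ and $s=x-L$. Under the model, $\mathsf P(X>x)=\vartheta(x)e^{-x}$ and $(X,Y)$ has density $e^{-x}r(x,y)$, where
$$\vartheta(x)=\frac2{1+p(a)}\in[1,2],\qquad r(x,y)=\frac{\vartheta(x)G(a,b)}{H'(a)H'(b)}.\tag{A.4}$$
The copula density is $e^yr/2$. Finally, put $T=\mu_\alpha\psi'(L-3)$.

**Lemma 1.** *For $x>L\ge6$, the following hold with absolute constants.*

*(i) $1\le H'\le1+\kappa$. Hence $z-\log2\le a-b\le z$ and $G/\{1+\kappa(b)\}^2\le r\le2G$.*

*(ii) $\psi'(b)/v\le\kappa(b)+1/(a-b)$.*

*(iii) If $z\ge2$ then $r\le C\min\{1,\lambda_-+(1+y)^{-1}+z^{-1}\}$. If $z<2$ then $r\le2T$.*

*(iv) If $|\lambda|\le1\le\alpha$ then $b\ge y\min(y,1)/196$.*

*(v) If $|\lambda|\le1$ and $\alpha=1$ then $r\ge c\min(y,1)^4e^{\lambda b}/\phi(a)$.*

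*Proof.* (i) Both $G(a+t,a)$ and $\psi'(a+t)/\psi'(a)$ decrease in $t$, and the latter lies in $[e^{-\kappa(a)t},1]$. Chebyshev's integral inequality gives $q/(1+\kappa)\le p\le q$.

(ii) Integrate $\psi'(b+t)\ge\psi'(b)e^{-\kappa(b)t}$ and use $1-e^{-t}\ge t/(1+t)$.

(iii) If $z\ge2$ then $a-b\ge1$, so $2H'(b)\ge q(b)\ge(1-e^{-1})G(a,b)$ and $r\le C$. If also $y\ge2$, then $b\ge y/2$ and $a-b\ge z/2$, and the other bound follows from $r\le2\psi'(b)/v$, (ii) and (A.1). If $z<2$ then $b\ge L-3$.

(iv) For $y\ge1$ use $b\ge y-\log2$. For $y<1$, note that $\psi'(t)\ge1/t-1$. Also $g_\alpha/g_1$ is decreasing, so $\mathsf P(D>t)\le2e^{-t}$. Therefore
$$y/2\le1-e^{-y}\le\mathsf P(\tilde Y\le b)\le\mathsf P(\tilde X\le b^{1/2})+\mathsf P\{D\ge\psi(b^{1/2})-\psi(b)\}\le7b^{1/2}.$$

(v) Since $g_1(v)\ge e^{-v}/2$, we have $G\ge\phi'(b)/\{2\phi(a)\}$. Now apply (i) and (iv). ∎

### A.2 Reduction to deterministic samples

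Let $\mathbb P_n$ denote the average over the $n_L$ uncensored pairs, and put $\theta_n=n_L/k$. Dropping a term free of the parameters,
$$\ell_n=\theta_n\mathbb P_n(\log r)+k^{-1}(n-n_L)\log\{1-e^{-L}\vartheta(L)\}.\tag{A.5}$$
As a function of $\vartheta(L)\in[1,2]$, the last term is uniformly $-\vartheta(L)+o(1)$, with derivative $-1+o(1)$, provided $n_L/n\to0$. We use three properties of the sample.

(a) $\theta_n-e^L\mathsf P(X>L)\to0$ in probability. Here $e^L\mathsf P(X>L)\in[1,2]$.

(b) Each weak limit in the assumed condition holds for $\mathbb P_n$, in probability. Under Condition 3, $\mathbb P_n(y>0.9)\ge c$ with probability tending to one.

(c) Each moment assumed bounded is $O_P(1)$ under $\mathbb P_n$, as is $\mathbb P_n(e^{s/2})$.

For known margins these follow from the law of large numbers and Markov's inequality, since $\mathsf P_L(X-L>t)\le2e^{-t}$.

For ranks we use two facts about a uniform sample with order statistics $U_{(i)}$ and empirical distribution function $F_n$ (Wellner, 1978; Shorack and Wellner, 1986, Chapter 10):
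$$\max_i|\log(nU_{(i)}/i)|=O_P(1),\qquad\sup_{t_n\le t\le1}|F_n(t)/t-1|=o_P(1)\quad\text{if }nt_n\to\infty.$$
The first, applied to $U_j$ and $1-U_j$, shows that ranking changes all logits by $O_P(1)$, uniformly over the sample. The same then holds for $x$, $y$, $\log y$, $z$ and $\zeta$. The second shows that, for fixed $K$, values $E_j\le L+K$ change uniformly by $o_P(1)$. In particular, for any $t\in(0,1)$ the uncensored set lies, with probability tending to one, between those for the true margins at thresholds $L\pm t$. These differ by at most $Ctk+o_P(k)$ points. Properties (a)–(c) follow.

Suppose a conclusion fails with probability bounded away from zero along a subsequence. We can then select samples on which it fails, and along which (a)–(c) hold with ordinary limits and bounds. It therefore suffices to treat such deterministic sequences of samples, and we do so from now on.

### A.3 Proof of Proposition 1

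Assume Condition 4. After reducing $\delta_0$, properties (b) and (c) show that $\mathbb P_n\{e^{\delta_0(s+\zeta)}\}$ converges to a finite constant, in probability for random samples.

For a density $h$ on $(0,\infty)$ put $\bar h=2h/(1+\int e^{-z}h)$, so that
$$\int(1+e^{-z})\bar h=2.\tag{A.6}$$
Since $\mathsf P(X>L)+\mathsf P(Y>L)=2e^{-L}$ and $\mathsf P_L(Y>L)\to\mathsf E(e^{-Z_0})$, we have $\theta_n\to\theta:=\int\bar f$. Define
$$Q(h)=\int(\bar f\log\bar h-\bar h).$$
Let $\mathcal H$ consist of the half-normal densities $h_\sigma$ with scale $\sigma>0$, and the densities $\lambda g_\alpha(\lambda z)$ with $\lambda,\alpha>0$. For each of these, $\log h$ is convex in $z^2$, because $\tanh(t)/t$ is decreasing. Write $\vartheta_\sigma=\int\bar h_\sigma$ and
$$S_1(z)=\sigma\partial_\sigma\log\bar h_\sigma(z)=z^2/\sigma^2-1+j_\sigma,\qquad j_\sigma=\tfrac12\int ze^{-z}\bar h_\sigma\in(0,e^{-1}).$$

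Since $Q(h_\sigma)\to-\infty$ as $\sigma\to0$ or $\infty$, it has a maximizer $\sigma_*$. Let $h_*$, $\vartheta_*$ and $Q_*$ denote the corresponding quantities, and put
$$\tau=(\theta-\vartheta_*)/2,\qquad\Omega=1+\tau(1+e^{-z}),\qquad\Delta=\bar f-\Omega\bar h_*.$$

**Lemma 2.** *(i) $\tau\ge0$ and $\sigma_*^2\ge\mathsf E(Z_0^2)$.*

*(ii) $Q(h)<Q_*$ for all $h\in\mathcal H\setminus\{h_*\}$.*

*(iii) With $S_1$ evaluated at $\sigma_*$, the following constants are positive:*
$$J_1=\int\Delta\Big(z-\frac{z^3}{2\sigma_*^2}\Big)-\tau\int ze^{-z}S_1\bar h_*,\qquad J_2=-\int\frac{\Delta z^4}{48\sigma_*^2}.$$

*Proof.* Suppose that $\log(f_1/f_2)$ is strictly concave in $z^2$, and that $f_1-f_2$ is orthogonal to $1$ and $z^2$. Orthogonality forces at least two sign changes, and concavity forces the pattern $-,+,-$. Subtracting from $\varphi$ its chord in $z^2$ through the two crossing points gives
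$$\int(f_1-f_2)\varphi\le0\quad\text{whenever $\varphi$ is convex in $z^2$},\tag{A.7}$$
with strict inequality under strict convexity.

(i) Stationarity at $\sigma_*$ gives
$$0=\int(\bar f-\bar h_*)S_1=\theta\{\mathsf E(Z_0^2)/\sigma_*^2-1\}+2\tau j_{\sigma_*}.\tag{A.8}$$
Put $\sigma_1^2=\mathsf E(Z_0^2)$. If $\tau<0$, then $\sigma_*<\sigma_1$. Applying (A.7) to $f$ and $h_{\sigma_1}$ gives $\int e^{-z}f\le\int e^{-z}h_{\sigma_1}<\int e^{-z}h_*$. Hence $\theta>\vartheta_*$, a contradiction. So $\tau\ge0$, and (A.8) gives $\sigma_*\ge\sigma_1$.

(ii) By (A.6), $\int\Delta=0$. By (A.8) and the derivative of (A.6) in $\sigma$, $\int\Delta S_1=0$, so $\int\Delta z^2=0$. As a function of $z^2$, $\Omega$ is a sum of log-convex functions and is therefore log-convex. Thus (A.7) applies to $\Delta$. Using (A.6) and $t-1\ge\log t$,
$$Q(h)-Q_*=\int\bar f\log(\bar h/\bar h_*)-\int\Omega(\bar h-\bar h_*)\le\int\Delta\log(\bar h/\bar h_*)\le0.$$
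The first inequality is strict unless $h=h_*$.

(iii) By (A.7), $\int\Delta z^3<0$ and $\int\Delta z^4<0$. The function $z+e^{-z}$ is concave in $z^2$, since $(1-e^{-z})/z$ decreases. Hence
$$\int\Delta z\ge-\int\Delta(1+e^{-z})=\tau\int(1+e^{-z})^2\bar h_*\ge2\tau.$$
On the other hand,
$$\int ze^{-z}S_1\bar h_\sigma=\sigma\partial_\sigma\int ze^{-z}\bar h_\sigma=\int\{z(1-z)+j_\sigma z\}e^{-z}\bar h_\sigma\le2(1/4+e^{-2})<2.$$
Thus $J_1>0$. ∎

**Lemma 3.** *For any parameter sequence with $\liminf\lambda\ge0$, we have $\limsup\ell_n\le Q_*$. If in addition $\ell_n\to Q_*$, then $\lambda\to0$ and $\sigma\to\sigma_*$.*

*Proof.* Pass to a subsequence on which $\lambda\to\lambda_0\in[0,1]$ and $T\to T_0\in[0,\infty]$. By (A.1), $\omega\to\lambda_0$, and $\kappa\to0$ uniformly on $[L/2,\infty)$. Uniformly for bounded $(s,z)$, it follows that $H'(a),H'(b)\to1$, $\psi'(b)\sim\omega$ and $v\sim\omega z$. Also $T\sim\mu_\alpha\omega$. By Lemma 1(iii), $r\le C+2T$ for all $x>L$.

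If $T_0=0$, then $r\to0$ on bounded sets. If $T_0=\infty$, then (A.2) gives $r\le CTe^{-cT}$ on $\{s\le1,\ 1\le z\le2\}$. In both cases $\ell_n\to-\infty$.

Otherwise $\omega g_\alpha(\omega z)$ converges boundedly and locally uniformly to some $h\in\mathcal H$. This limit is half-normal precisely when $\lambda_0=0$, and then its scale is $\lim\sigma$. Dominated convergence in (A.3) gives $p(a)\to\int e^{-z}h$. Hence $r\to\bar h(z)$ locally uniformly, and $\vartheta(L)\to\int\bar h$. As $r$ is bounded above, $\limsup\ell_n\le Q(h)$. Lemma 2(ii) completes the proof. ∎

Let $\Lambda_n(\sigma)$ be (A.5) with $r$ and $\vartheta(L)$ replaced by $\bar h_\sigma(z)$ and $\vartheta_\sigma$. Then $\Lambda_n(\sigma)\to Q_*$ whenever $\sigma\to\sigma_*$.

**Lemma 4.** *Expansion (4.3) holds along every parameter sequence with $\lambda\to0$ and $\sigma\to\sigma_*$.*

*Proof.* Put $\varepsilon=\nu+\omega^2\to0$ and $w=\log^2\varepsilon$. Since $\max(\nu,\omega)\ge1/L$, we have $\varepsilon\ge L^{-2}$ and $w=o(L)$. Note that $e^{-cw}$ is smaller than every power of $\varepsilon$. We write $\approx$ for equality up to a uniform error $O(\varepsilon^{3/2}w^C)=o(\varepsilon)$.

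*Step 1: expansion of the density.* On $[L/2,\infty)$, both $\psi'$ and $\kappa$ are at most $|\lambda|+2/L\le3\varepsilon^{1/2}$. By (A.1), $\log\psi'(L+t)\approx\log\omega-\nu t$ for $t=O(w)$. We also have $\alpha=2/(\sigma\omega)^2$ and
$$\log g_\alpha(v)=\log\mu_\alpha-\alpha v^2/4+\alpha v^4/96+O(\alpha v^6).$$
For $t,d=O(w)$ with $d\ge0$, these give
$$\log\frac{G(L+t,L+t-d)}{h_\sigma(d)}\approx\nu\Big\{t\Big(\frac{d^2}{\sigma^2}-1\Big)+d-\frac{d^3}{2\sigma^2}\Big\}+\omega^2\Big(\frac{d^4}{48\sigma^2}-\frac{\sigma^2}{16}\Big).\tag{A.9}$$

Let $\diamond$ stand for any linear combination of $\nu$ and $\omega^2$ whose coefficients are continuous functions of $\sigma$ alone. At $a=L+O(w)$ the factor $G$ in (A.3) is bounded, so both integrals may be truncated at $w$. By (A.9), each of $p(L+t)$ and $q(L+t)$ is then
$$\approx\int e^{-z}h_\sigma+\nu t\,\sigma\partial_\sigma\int e^{-z}h_\sigma+\diamond.$$
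Consequently
$$\log H'(L+t)\approx\diamond,\qquad H(L+t)\approx L+t+\log\vartheta_\sigma+\nu j_\sigma t+\diamond.$$
For $s,z\le w$ this yields $a-L=s-\log\vartheta_\sigma+O(\varepsilon w)$ and $a-b\approx z(1-\nu j_\sigma)$. Substitution in (A.4) gives
$$\log\{r/\bar h_\sigma(z)\}\approx\nu\{S_0(z)+(s-1)S_1(z)\}+\omega^2S_2(z).\tag{A.10}$$
Here $S_0$ and $S_2$ differ from $z-z^3/(2\sigma^2)$ and $z^4/(48\sigma^2)$, respectively, by linear combinations of $1$ and $z^2$ with coefficients continuous in $\sigma$.

*Step 2: averaging over the sample.* Since $T$ is bounded, $r\le C$. By Lemma 1(i) and (A.2),
$$\log r\ge\log\{\mu_\alpha\psi'(b)\}-\alpha v^2/4-2\log\{1+\kappa(b)\}.\tag{A.11}$$
The first term is at least $-C(1+s)$, and by Lemma 1(iv) the last is at least $-C(1+\zeta)$. For $t\in[b,a]$ we have $L-t\le z+1$, so integrating the bound on $\kappa$ in (A.1) gives
$$\psi'(t)/\omega\le e^{|\lambda|(z+1)}\{1+(z+1)/t\}.$$
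A further integration, with Lemma 1(iv), gives $v/\omega\le Ce^{|\lambda|z}(1+\zeta)^2$. Hence $|\log r|\le Ce^{\delta_0(s+\zeta)/2}$ for large $n$.

Observations with $s+\zeta>w$ therefore contribute $O(e^{-\delta_0w/2})=o(\varepsilon)$ to the average of either side of (A.10). Polynomial moments of $(s,z)$ converge, and $E_0-1$ has mean zero and is independent of $Z_0$. Thus
$$\theta_n\mathbb P_n\log(r/\bar h_\sigma)=\int\bar f(\nu S_0+\omega^2S_2)+o(\varepsilon),$$
where from now on the $S_i$ are evaluated at $\sigma_*$.

*Step 3: the censored term.* The model has exponential margins, so integration over $x>L$ gives the exact identities
$$\iint e^{-s}r=\vartheta(L),\qquad\iint e^{-s}r\,\{1+1(z<s)\}=2.$$
The region $s>w$ contributes $O(e^{-w})$. The region $s\le w<z$ requires $D\ge\omega w/2$, so it contributes $O(e^{-cw})$ by (A.2). On the remaining region we insert (A.10). Using (A.6) and $\int_z^\infty(s-1)e^{-s}ds=ze^{-z}$, we obtain
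$$\vartheta(L)-\vartheta_\sigma=\int\bar h_*(\nu S_0+\omega^2S_2)+o(\varepsilon),$$
$$\int\bar h_*\{(1+e^{-z})(\nu S_0+\omega^2S_2)+\nu ze^{-z}S_1\}=o(\varepsilon).$$
Combine the first equation with Step 2, and subtract $\tau$ times the second. The result is
$$\ell_n-\Lambda_n(\sigma)=\int\Delta(\nu S_0+\omega^2S_2)-\tau\nu\int ze^{-z}S_1\bar h_*+o(\varepsilon).$$
Since $\Delta$ is orthogonal to $1$ and $z^2$, this is (4.3). ∎

*Proof of Proposition 1.* Suppose that no $\epsilon$ works. The sample properties used above, including a fixed bound on the exponential moment, hold with probability tending to one. We can therefore select a deterministic subsequence of samples, and $\epsilon_n\to0$, such that
$$\sup\ell_n\le\epsilon_n+\sup_{\lambda\ge-\epsilon_n}\ell_n.$$
By Lemma 3, $\limsup\sup\ell_n\le Q_*$.

Lemma 4 and a diagonal argument give an $\epsilon_0>0$ such that, at $\lambda=-\epsilon_0$ and $\sigma=\sigma_*$, the remainder in (4.3) is eventually at most $J_1(\nu+\omega^2)/2$ in absolute value. At these parameters $\nu\to\epsilon_0$ and $\omega\to0$. Hence $\liminf\ell_n\ge Q_*+J_1\epsilon_0/2$, a contradiction. ∎

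### A.4 Proof of Proposition 2

Put $t_n=L^\beta\lambda_-$ and $I_n=\mathbb P_n\log(L^\beta r)$. Up to a term free of the parameters, $\ell_n=\theta_nI_n-\vartheta(L)+o(1)$, and $\theta_n\to2$. Lemma 1(iii) gives
$$\log(L^\beta r)\le C+\log(1+t_n)+\log^+\frac Ly+\log^+\frac L{1+z}+1(z<2)\log^+T.\tag{A.12}$$

*Step 1: the limiting criterion.* Suppose that
$$t_n\to t\in(0,\infty),\qquad(\alpha/2)^{1/2}e^{\lambda mL}\to\varsigma\in(0,\infty).\tag{A.13}$$
Then $T\to0$. As $p(a)\le T$, we have $\vartheta(x)\to2$ uniformly for $x\ge L$. For bounded $\xi$ we have $v\sim e^{\lambda y}$, $\psi'(b)\sim|\lambda|e^{\lambda y}$ and $H'(a),H'(b)\to1$. Therefore
$$L^\beta r\to(8/\pi)^{1/2}\,t\varsigma e^{-t\xi}\exp(-\varsigma^2e^{-2t\xi}/2).$$
In (A.11) use $\psi'(b)\ge|\lambda|e^{\lambda b}$, $v\le-\log(1-e^{\lambda b})$ and Lemma 1(iv). This gives
$$\log(L^\beta r)\ge-Ce^{C|\xi|}\{1+|\log(L/y)|\}^2.$$
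By Condition 5 and Hölder's inequality, this bound and (A.12) are uniformly integrable. Hence
$$I_n\to\tfrac12\log(8/\pi)+\log(t\varsigma)-t\,\mathsf E\xi_0-\tfrac12\varsigma^2\,\mathsf E(e^{-2t\xi_0}).$$
Maximizing over $\varsigma$ leaves (4.1) plus a constant. That function is strictly concave and, as $\xi_0$ is non-degenerate, tends to $-\infty$ at both ends of $(0,\infty)$.

*Step 2: compactness.* We show that any sequence with $I_n$ bounded below has a subsequence satisfying (A.13). Choose $K$ so that $\xi_0$ charges two separated open subintervals of $(-K,K)$, and let $\mathcal B=\{|\xi|\le K\}$. On $\mathcal B$, (A.2) and Lemma 1(ii) give
$$L^\beta r\le C(t_n+L^{\beta-1})\exp\{-|\log(\mu_\alpha v)|\}.$$
Also $\mu_\alpha v\ge T(L-3-b)\ge T$ on $\mathcal B$. Since $\mathbb P_n(z<2)\to0$, the last term of (A.12) can be absorbed, and
$$I_n\le C+\log(1+t_n)+\mathbb P_n(\mathcal B)\log\frac{t_n+L^{\beta-1}}{1+t_n}-\tfrac12\mathbb P_n\{|\log(\mu_\alpha v)|1_{\mathcal B}\}.\tag{A.14}$$

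The third term is non-positive, and shows that $t_n$ stays away from zero. Then $\lambda L\to-\infty$, so uniformly on $\mathcal B$,
$$\log(\mu_\alpha v)=\log\mu_\alpha+\lambda mL-t_n\{\xi+o(1)\}+o(1).$$
Comparing the two subintervals shows that the last term of (A.14) is at most $C-ct_n$. So $t_n$ is bounded, and then so is $\log\mu_\alpha+\lambda mL$. This gives (A.13) along a subsequence.

It follows that every asymptotically maximizing sequence has $t_n\to t_*$ and $\log\alpha=2mt_nL^{1-\beta}+O(1)$. ∎

### A.5 Proof of Proposition 3

The censored term in (A.5) varies by at most $1+o(1)$ over the parameter space, and eventually $\theta_n\in[1/2,3]$. Except in the last part of the proof, it is therefore enough to find a sufficiently large difference in $\mathbb P_n\log r$.

Assume first that (ii) holds. Then $T\le CL$ throughout the parameter space.

*Condition 1.* At $(\lambda,\alpha)=(1,1)$, Lemma 1(v) gives $\log r\ge-C(1+\zeta)$, so $\mathbb P_n\log r$ is bounded below. Uniformly over $\lambda\le0$ we have $T\le\bar\alpha_n^{1/2}/(L-3)\to0$, so $r\le C$. Moreover $r\le2\bar\alpha_n^{1/2}/b\to0$ on $\{y\ge L/2\}$, whose $\mathbb P_n$-probability tends to one. Hence $\sup_{\lambda\le0}\mathbb P_n\log r\to-\infty$.

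*Condition 2.* For $\lambda\ge0$, Lemma 1(iii) gives
$$\log(Lr)\le C+\log^+(L/y)+2\log^+\{L/(1+z)\},$$
so $\sup_{\lambda\ge0}\mathbb P_n\log(Lr)$ is bounded above.

Now fix $t>0$ and take $\lambda=-t/L$ and $\alpha=e^{2tm}$, which is eventually admissible. As $x/L\to1$ and $y/L\to m$, Lemma 1(i) gives
$$\liminf Lr\ge M(t):=\frac t{e^{tm}-1}\,g_\alpha\Big(\log\frac{1-e^{-t}}{1-e^{-tm}}\Big).$$
By (A.2), Lemma 1(iv) and $v\le\log(a/b)$, we also have the uniformly integrable bound $\log(Lr)\ge-C_t\{1+s+|\log(L/y)|\}$. Hence $\liminf\mathbb P_n\log(Lr)\ge\log M(t)$. Since $M(t)\sim\pi^{-1/2}e^{-1/4}t$ as $t\to\infty$, a large fixed $t$ does better than every $\lambda\ge0$.

*Condition 3.* At $(\lambda,\alpha)=(-L^{-\beta},1)$, Lemma 1(v) gives $L^\beta r\ge c\min(y,1)^4\exp(-y/L^\beta)$. So $\mathbb P_n\log(L^\beta r)$ is bounded below.

Now let $\lambda\ge0$. On $\{y>L/2\}$ we have $r\le CL$, and this set has $\mathbb P_n$-probability $O(L^{\beta-1})$, so it contributes at most $o(1)$. On $\{y\le L/2\}$, Lemma 1(iii) gives $yr\le C$. Since $t\psi'(t)$ is non-decreasing, $v\ge b\psi'(b)\log(a/b)$, so that $r\le2/\{b\log(a/b)\}$. Thus $yr\le C/\log L$ on $\{0.9<y\le L^{(1+\beta)/2}\}$, whose probability stays away from zero. As $\mathbb P_n|\log(y/L^\beta)|$ is bounded, $\sup_{\lambda\ge0}\mathbb P_n\log(L^\beta r)\to-\infty$.

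This proves (i). The converse follows from the two final assertions of the proposition, which we now prove.

*Bounded $\bar\alpha_n$.* Assume Condition 2. For $\lambda\le0$ we have $r\le2\mu_\alpha/b$, and $r\le C$ when $y<2$. So $r\le C/y$, with $C$ depending only on the bound for $\bar\alpha_n$, and
$$\limsup\ \sup_{\lambda\le0}\mathbb P_n\log(Lr)\le\log(C/m).$$
At $\lambda=1/\{(1-m)L\}$ and $\alpha=1$, Lemma 1(v) gives $r\ge c\min(y,1)^4\lambda e^{-\lambda z}$ with an absolute constant $c$. Hence
$$\liminf\mathbb P_n\log(Lr)\ge\log\{c/(1-m)\}-1.$$
The difference tends to infinity as $m\to1$. For the Gaussian copula $m=\rho^2$.

*The case $\bar\alpha_n\ge cL^2$.* By Lemma 2(i) and Example 1, $\sigma_*^2>6/c$ for all large $\gamma$. Take parameters within $L^{-2}$ of the supremum of $\ell_n$ over $\lambda\ge0$ and all $\alpha>0$, and let $\sigma_n$ be their value of $\sigma$. This supremum tends to $Q_*$, by Lemma 3 and by Lemma 4 at $\lambda=0$. Lemma 3 then gives $\lambda\to0$ and $\sigma_n\to\sigma_*$. Since $\nu\le1/L$ for $\lambda\ge0$, Lemma 4 yields
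$$\sup_{\lambda\ge0}\ell_n\le\Lambda_n(\sigma_n)+\{J_1+o(1)\}/L.$$
Now take $\lambda=-1/L$ with the same $\sigma_n$. This corresponds to $\alpha=2(e-1)^2L^2/\sigma_n^2$, which is eventually less than $cL^2$. By Lemma 4,
$$\ell_n=\Lambda_n(\sigma_n)+\Big\{\frac{e}{e-1}J_1+o(1)\Big\}\Big/L,$$
which is eventually strictly larger. ∎

## B Derivations for the examples and for Proposition 4

All the copulas here are exchangeable. Non-negative symmetric functions therefore satisfy $\mathsf E_L(\cdot)\le2\mathsf E(\cdot\mid E_1>L)$, and their law under $\mathsf P_L$ is their law given $E_1>\max(L,E_2)$.

### Derivation for Example 1

With $T_j=-\log U_j$,
$$\mathsf P(T_2>t_2\mid T_1=t_1)=\Phi\{\gamma/2-\gamma^{-1}\log(t_2/t_1)\}\,e^{t_1-l(t_1,t_2)},\tag{B.1}$$
and $l\ge\max(t_1,t_2)$. Given $T_1$, the variable $\log(T_2/T_1)$ is thus stochastically smaller than $N(\gamma^2/2,\gamma^2)$, and converges to this law as $T_1\to0$. Likewise $T_2-T_1$ is stochastically smaller than a standard exponential. On $\{T_2>T_1\}$ we have $\zeta\le\log(T_2/T_1)+T_2-T_1$, which gives the exponential moment. Finally, $\log f(z)=\text{constant}+z/2-z^2/(2\gamma^2)$ is strictly concave in $z^2$.

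### Derivation for Example 2

Let $\Psi=-\log(1-\Phi)$. Then $\Psi'(t)\le1+t_+$, and as $t\to\infty$, $\Psi'(t)\sim t$ and $\Psi(t)=t^2/2+O(\log t)$. Write $E_j=\Psi(N_j)$, where $N_2=\rho N_1+(1-\rho^2)^{1/2}N_0$ and $N_0,N_1$ are independent standard normal variables.

Linearizing $\Psi$ at $\rho N_1$ gives the stated limit, which is due to Heffernan and Tawn (2004). Given $E_1=L+s$, we also have
$$|Y-\rho^2L|\le C\{s+\log L+(L+s)^{1/2}|N_0|\},$$
which bounds the exponential moments of $\xi$. In particular $Y/L\in[m/2,(1+m)/2]$ outside an event of probability $O(e^{-\sqrt L})$. On that event the logarithms in Condition 2 are $O(\log L+s+N_0^2)$, because $Y\ge\Phi(-|N_0|)$.

### Derivation for Example 3

Let $x\ge1$ and $y=tx^\beta\le x$, and put $t'=t^{1/(1-\beta)}$. Then
$$\mathsf P(E_2>y\mid E_1=x)=(1+t'/x)^{-\beta}\exp\{x-x(1+t'/x)^{1-\beta}\}.$$
This lies between $e^{-t'}$ and $\exp\{-(2^{1-\beta}-1)t'\}$, which gives Condition 3.

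### Proof of Proposition 4

Let $r_0,\vartheta_0$ and $r_1,\vartheta_1$ be the analogues of $r,\vartheta(L)$ for the true copula and for the Gaussian copula with $\rho=1-\gamma^2/(4L)$. Then
$$e^L\mathcal K_L(0,\rho)=\vartheta_0\,\mathsf E_L\log(r_0/r_1)+\vartheta_1-\vartheta_0+o(1),$$
and both $\vartheta_j=2\mathsf P(E_2<E_1\mid E_1>L)$ tend to $2\Phi(\gamma/2)$.

Differentiating (B.1) shows that $r_0\to\bar f(z)$ locally uniformly, and that $r_0\le C(1+t_2)(1-e^{-t_2})/t_2\le C$. With $\bar x=\Psi^{-1}(x)$ and $\bar y=\Psi^{-1}(y)$,
$$r_1=\frac{2}{(1-\rho^2)^{1/2}\Psi'(\bar y)}\,\Phi'\Big\{\frac{\bar y-\rho\bar x}{(1-\rho^2)^{1/2}}\Big\}\to\bar f(z)$$
locally uniformly. If $y\ge L/2$ then $L^{1/2}(\bar x-\bar y)\le Cz$. Otherwise $L\le2z$ and $\bar x-\bar y\le C(1+s+\zeta)$. In both cases $\log r_1\ge-C(1+s+\zeta)^3$, which is uniformly integrable. Hence $\limsup e^L\mathcal K_L(0,\rho)\le0$, proving the first assertion.

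For the second, suppose that $e^L\mathcal K_L\to0$ along a sequence with $\delta\ge1/2$. By the chain rule for divergences and Pinsker's inequality, the model law of $Z$ given $X>L$ converges to that of $Z_0$.

Rescale the model variables to $R+dW_j$, where $d=(1-\delta)/\delta\le1$; clearly $d>0$. Their survivor function is
$$e^{-t}\Big\{1+\int_0^te^{-v(1-d)/d}\,dv\Big\},$$
so their hazard lies in $[t/(1+t),1]$. Thus $d|W_1-W_2|$ also converges conditionally to $Z_0$. With $W=\max(W_1,W_2)$, conditioning reweights the law of $(W_1,W_2)$ in proportion to $\min(e^{dW},e^{t_L})$, where $t_L\to\infty$ is the threshold on this scale. Pass to a subsequence on which $d\to d_0$ and $\rho\to\rho_0$.

Suppose $d_0<1$. The weights are uniformly integrable, so $Z_0$ has the law of $d_0|W_1-W_2|$ under correlation $\rho_0$ and weight $e^{d_0W}$. This variable is zero if $d_0=0$ or $\rho_0=1$. Otherwise its survivor function is at least $e^{-Ct}$ for large $t$, as is seen from the event $\{W_1>1+t/d_0,\ W_2<1\}$. Neither is possible, since $Z_0$ is a truncated normal variable.

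Suppose $d_0=1$. The unweighted density of $W$ is at most $2e^{-w}$, and at least $e^{-w}$ for $w\ge\log2$. The function $e^{-w}\min(e^{dw},e^{t_L})$ is non-increasing, and its integral tends to infinity. After weighting, therefore, $W\to\infty$ in probability and its density is at most $2/(w-\log2)$ for $w>\log2$. Consequently any subsequential weak limit $\Gamma_0\in[0,\infty]$ of $\{4(1-\rho)W\}^{1/2}$ has no atom in $(0,\infty)$.

The weighting does not alter the law of $|W_1-W_2|$ given $W=w$. Put $\bar w=\Psi^{-1}(w)$. This law is that of $\Psi(\bar w)-\Psi(\bar w-N/\bar w)$, where $N$ is normal with mean $(1-\rho)\bar w^2$ and variance $(1-\rho^2)\bar w^2$, conditioned to be positive. If $w\to\infty$ and $4(1-\rho)w\to g^2$, it converges to the law of $Z_0$ in Example 1 with parameter $g$; the limit is $0$ or $\infty$ when $g=0$ or $\infty$.

It follows that $\Gamma_0\in(0,\infty)$ almost surely, and that $f$ is the mixture over $\Gamma_0$ of densities proportional to $e^{z/2}\exp\{-z^2/(2\Gamma_0^2)\}$. After division by $e^{z/2}$, uniqueness of Laplace transforms in $z^2$ forces $\Gamma_0=\gamma$ almost surely. This contradicts the absence of atoms. ∎
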